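# Choosing the Producer Split in A/B Tests of Known Rankings: Worst-case Inaccuracy versus Design Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

A producer side A/B test splits the producers into two groups and tries to show each item at the rank that its group's model would give it. The UniCoRn design of Nandy et al. minimizes the mean squared rank error, or *inaccuracy*, once the split is fixed. With independent assignment, this minimum can be of order $L$ on lists of length $L$. We determine how far it can be lowered by also choosing the distribution of the split. We assume that both rankings of every session are known in advance, and that each producer has at most one item per session and appears in at most $d$ sessions. We allow a *design effect* of $\lambda>1$: no linear statistic of the assignment may have more than $\lambda$ times its variance under independence. For a fixed ramp, bounded $\lambda$ and $L\ge54\lambda$, the optimal worst-case inaccuracy is

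$$\Theta\big(d_\lambda\log(1+L/d_\lambda)\big),\qquad d_\lambda=\frac{d\lambda}{\lambda-1}.$$

The lower bound covers every such design, and the logarithm is needed even for a single session. At a 50% ramp with $d\ge15$ and $L\ge108$, the formula holds uniformly over all $\lambda>1$. We also show that advance knowledge is necessary: with bounded design effect, a split chosen without it has a worst-case relative gain that vanishes as the number of producers grows.

## 1 Introduction

Online marketplaces need to know how a new ranking model affects sellers and content creators. Randomizing these producers does not by itself answer the question, because treated and control items share the same lists. A treated item should appear where the treatment model would put it, and a control item where the control model would. Two items can then claim the same slot.

Existing designs concentrate on resolving these conflicts. Ha-Thuc et al. [2] keep them rare by using small ramps. Nandy et al. [1] allow any ramp and measure a design by the mean squared distance between displayed and ideal ranks. They prove that sorting by ideal rank, which is their UniCoRn design with full mixing, minimizes this inaccuracy. Wang and Ba [3] refine the tie-breaking to make the two groups comparable, which leaves the inaccuracy unchanged.

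The optimality proof in [1] compares rankings for a given split of the producers. The accompanying variance bound, which is linear in the list length and is attained, assumes independent assignment. The distribution of the split therefore remains to be optimized. Some restriction is needed, since a single coin that sends everyone to the same group has zero inaccuracy and permits no comparison. We use a standard restriction from experimental design and bound the largest eigenvalue of the assignment's correlation matrix [4, 5].

Throughout, there is one treatment and one control, lists have length at most $L$, and each producer has one item in each of at most $d$ sessions. Our contributions are as follows:

- We express the inaccuracy of UniCoRn exactly as a quadratic form in the assignment.
- For known rankings, we give a design with design effect at most $\lambda$ and inaccuracy $O(d_\lambda\log(1+L/d_\lambda))$. For fixed $d$ and any fixed $\lambda>1$, this replaces $L$ by $\log L$.
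- **We prove a matching worst-case lower bound over all designs**, for every $d\ge1$, fixed ramp, bounded $\lambda$ and $L\ge54\lambda$.
- For $d\ge15$, we construct markets in which every equal split has inaccuracy $\Omega(d\log(1+L/d))$, with no restriction on the design effect.

Section 2 sets up the problem. Section 3 presents the design and the theorems, and Section 4 compares them with earlier work. Section 5 discusses limitations. The proofs are in the appendix.

## 2 Problem setup

**Notation and terminology**: A *market* has $N$ producers and finitely many sessions. A producer has at most one item per session, so we identify the items $\mathcal I_s$ of session $s$ with their producers. The control and treatment models give counterfactual rankings $R_0(\cdot,s)$ and $R_1(\cdot,s)$, both bijections from $\mathcal I_s$ to $\{1,\dots,|\mathcal I_s|\}$. In an *$(L,d)$-market*, each session has at most $L$ items and each producer appears in at most $d$ sessions.

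A *design* $\mathcal D$ is a joint distribution of an assignment $Z\in\{0,1\}^N$ and a displayed ranking $R_{\mathcal D}(\cdot,s)$ for each session. It may depend on the whole market. It has *ramp* $p\in(0,1)$ if $\mathbb P(Z_i=1)=p$ for every $i$, and we write $\sigma^2=p(1-p)$. The ideal rank of an item is $R^*(i,s)=R_{Z_i}(i,s)$. By UniCoRn we mean the rule that sorts each session by $R^*$, with arbitrary tie-breaking.

**Design accuracy and design effect**: The first definition is that of [1], with equal weight on all displayed items.

**Definition 1.** The inaccuracy of a design is

$$\mathrm{Inaccuracy}(\mathcal D)=\frac{1}{\sum_s|\mathcal I_s|}\;\mathbb E\sum_s\sum_{i\in\mathcal I_s}\big(R_{\mathcal D}(i,s)-R^*(i,s)\big)^2.$$

**Definition 2.** A design with ramp $p$ has design effect at most $\lambda$ if $\mathrm{Cov}(Z)\preceq\lambda\sigma^2I$. Let $I^*(L,d,\lambda,p)$ be the supremum, over $(L,d)$-markets, of the least inaccuracy of such a design.

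Independent assignment has design effect 1. Appendix A.2 shows how the two quantities bound the error of a treatment effect estimate when responses are Lipschitz in the ranks.

**A formula for the inaccuracy**: Define the excess demand for the top $r$ slots by

$$\Delta_s(r)=\#\{i:R^*(i,s)\le r\}-r=\sum_{i\in\mathcal I_s}Z_i\big(1_{\{R_1(i,s)\le r\}}-1_{\{R_0(i,s)\le r\}}\big).\tag{1}$$

The coefficients in (1) sum to zero, so $\Delta_s(r)$ has mean zero at every ramp. It vanishes at $r=0$ and $r=|\mathcal I_s|$.

**Lemma 1.** *For every assignment and session,*

$$\min_R\sum_{i\in\mathcal I_s}\big(R(i)-R^*(i,s)\big)^2=\sum_r\Delta_s(r)^2,$$

*where the minimum is over rankings. UniCoRn attains it. Under UniCoRn, an item of ideal rank $r$ has rank error in $[\Delta_s(r-1),\Delta_s(r)]$.*

Under independent assignment, the inaccuracy of UniCoRn is thus exactly $\sigma^2$ times the average of $|R_0-R_1|$. If the treatment reverses a list of even length $L$, it is $\sigma^2L/2$.

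## 3 Balancing the producer split

### 3.1 The algorithm

By Lemma 1, it suffices to treat close to a fraction $p$ of every prefix of every counterfactual ranking. Algorithm 1 starts from the fractional assignment $(p,\dots,p)$ and rounds it by a random walk. It combines the block scheme of Bohus [6] with the sub-isotropic steps of Bansal and Garg [7] and Bansal [8]. A producer is *live* while its fractional assignment $x_i$ lies in $(0,1)$.

**Algorithm 1.** *Input:* an $(L,d)$-market, a ramp $p$ and $\lambda>1$.

1. Set $\eta=\min(\lambda,2)$, $b=\lceil4d\eta/(\eta-1)\rceil$ and $x=(p,\dots,p)$.
2. Start a phase in every session. Each session manages its phases as follows.
   - Let $n$ be its number of live producers when a phase starts. For $k=0,1$, list them in the order of $R_k$ and cut $\lfloor n/b\rfloor$ consecutive blocks of size $b$ from the top. These replace its earlier blocks.
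   - If $n\ge b$, the next phase starts as soon as at most $n/2$ of them are live. If $n<b$, this is its last phase.
3. While some producer is live:
   - Let $V$ be the space of vectors supported on live producers that sum to zero on every current block.
   - Find a nonzero $U\succeq0$ with range in $V$ and $U\preceq\eta\,\mathrm{diag}(U)$. Write its spectral decomposition as $U=\sum_{j=1}^m u_ju_j^\top$ with $u_j\ne0$.
   - Take the largest $\gamma$ for which all $2m$ points $x\pm\gamma u_j$ lie in $[0,1]^N$. Move to one of them uniformly at random.
4. Set $Z=x$ and rank every session by UniCoRn.

**The impact of $\lambda$**: Short blocks give accurate prefixes, but each block removes a degree of freedom from the walk. The block size is chosen so that at most a fraction $1-1/\eta$ of the degrees of freedom is removed. Blocks then have size of order $d_\lambda$, and each phase adds variance of that order to a prefix.

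### 3.2 Theoretical results

Write

$$d_\lambda=\frac{d\lambda}{\lambda-1},\qquad\Psi=d_\lambda\log_2\Big(1+\frac{L}{d_\lambda}\Big).$$

**Theorem 1 (Upper bound).** *For every $(L,d)$-market, $p\in(0,1)$ and $\lambda>1$, Algorithm 1 is well defined and takes at most $2N^2$ steps in expectation. It has ramp $p$ and design effect at most $\lambda$, and*

$$\mathbb E\,\Delta_s(r)^2\le18\Psi\quad\text{for all }s,r.$$

*Hence its inaccuracy is at most $18\Psi$. Moreover, the mean squared rank error of any item $i$, given $Z_i=k$, is at most $36\Psi/\mathbb P(Z_i=k)$.*

The bound holds in each session separately, so repeated sessions with the same pair of rankings need to be counted only once towards $d$. Our main result is the converse.

**Theorem 2 (Lower bound).** *Let $p\in(0,1)$, $\lambda>1$, $d\ge1$ and $L\ge54\lambda$. There is a market with at most $L$ producers and at most $d$ sessions in which every design with ramp $p$ and design effect at most $\lambda$ satisfies*

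$$\mathrm{Inaccuracy}(\mathcal D)\ge\frac{p(1-p)}{12000\,\lambda}\,\Psi.$$

*Consequently, for $1<\lambda\le\Lambda$ and $L\ge54\lambda$, we have $I^*(L,d,\lambda,p)=\Theta(\Psi)$, with constants depending only on $p$ and $\Lambda$.*

In the hard market, the treatment moves groups of items by distances on many different scales. Each group is too small to be balanced internally within the allowed design effect. Cancelling its imbalance with items from finer scales would require too many of those items to be correlated. Every scale therefore contributes to the error.

The factor $1/\lambda$ in Theorem 2 leaves room for strongly correlated designs. The next theorem removes this room at a 50% ramp when $d\ge15$.

**Theorem 3 (Equal splits).**

1. *Every $(L,d)$-market with $N$ even has a design with ramp $1/2$, exactly $N/2$ treated producers, design effect at most 4, and inaccuracy at most $32\,d\log_2(1+L/d)$.*
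2. *There is an absolute $c>0$ such that, for $d\ge15$ and $L\ge2$, there are $(L,d)$-markets with arbitrarily large even $N$ and the following property. Every assignment whose treated fraction is within $1/(2L)$ of $1/2$ has inaccuracy at least $c\,d\log_2(1+L/d)$, whatever rankings are displayed.*
3. *For $d\ge15$, $L\ge108$ and all $\lambda>1$, we have $I^*(L,d,\lambda,1/2)=\Theta(\Psi)$ with absolute constants.*

### 3.3 Handling unknown rankings

UniCoRn needs no advance knowledge of the market, whereas Algorithm 1 does. Some knowledge is unavoidable, but it need not be exact.

**Theorem 4 (The role of advance knowledge).**

1. *Fix a distribution of $Z$ on $N\ge2$ producers with ramp $p$ and design effect at most $\lambda$. Every market on these producers has a relabelling under which the inaccuracy, for any displayed rankings, is at least $(N-\lambda)/(N-1)$ times that of UniCoRn with independent assignment.*
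2. *Run Algorithm 1 on forecast rankings $R_0,R_1$, and serve each session by UniCoRn using the true rankings $R_0',R_1'$ of the same items. If $\varphi$ is the average of $|R_0'-R_0|+|R_1'-R_1|$ over displayed items, the inaccuracy is at most $36\Psi+2\varphi$.*
3. *On any session, including an unforeseen one, UniCoRn with the split of Algorithm 1 has at most $\lambda$ times its inaccuracy under independent assignment.*

## 4 Comparison with existing methods

The table gives worst-case inaccuracies at a 50% ramp, for $L\ge108$ and $0<\varepsilon\le1$.

| Design | Rankings known in advance | Design effect | Inaccuracy |
|---|---|---|---|
| Independent split, any tie-breaking [1, 3] | No | $1$ | $\Theta(L)$ |
| Best design, attained by Algorithm 1 | Yes | $\le1+\varepsilon$ | $\Theta\big(\frac d\varepsilon\log(1+\frac{\varepsilon L}{d})\big)$ |
| Best equal split, $d\ge15$ | Yes | unrestricted | $\Theta\big(d\log(1+\frac Ld)\big)$ |

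In the second row, the worst-case inaccuracy is $o(L)$ exactly when $\varepsilon L/d\to\infty$.

**Experimental design**: The eigenvalue criterion is Efron's accidental bias [4]. Harshaw et al. [5] trade it against balance on general covariates. They also give examples in which a trace argument limits the achievable balance, and we use the same kind of step at each scale of Theorem 2. Minimax theory for network experiments [15] concerns estimation error rather than rank error.

**Discrepancy of permutations**: Prefixes of $k$ permutations of $n$ points can be two-colored with mean squared discrepancy $O(k\log n)$. Franks [11] records this as a consequence of work of Spencer, Srinivasan and Tetali, and derives it from that of Larsen [12]. Theorem 1 is a version with prescribed marginals and a design effect arbitrarily close to 1, and its tools are those of [6–8].

For lower bounds, Franks [11] proves mean squared discrepancy $\Omega(\log n)$ for six permutations, building on Newman, Neiman and Nikolov [10]. Such bounds do not apply directly to (1), which is a *difference* of prefix sums and vanishes on constant assignments. Theorem 3 uses their orders and Franks's martingale, and adds an expander to prevent the two prefix sums from cancelling.

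Theorem 2 rests on a different obstruction. Two permutations always have discrepancy at most 1 [9], so a single session always has a nearly equal split with bounded inaccuracy. Nevertheless, any bounded design effect forces order $\log L$ in the worst case. The proof uses only the covariance of the assignment, and no parity argument. Summing over orthogonal scales goes back to Roth [13], and amplification by Hadamard matrices is standard in discrepancy theory [9].

## 5 Discussion

For a given split, UniCoRn cannot be improved in inaccuracy. When the rankings are known and producers appear in few distinct lists, a better split reduces its worst-case inaccuracy from linear to logarithmic in the list length. For a fixed ramp and bounded design effect, Theorem 2 shows that only constant factors remain.

**Limitations and Future work**: The need for forecasts makes the design most relevant to rankings that are computed offline or reused across sessions. The constants are not optimized, and we report no experiments. The bounds concern inaccuracy, and we do not claim minimax optimality for treatment effect estimation. We have not determined the sharp dependence on $p$ as $p\to0$, or on large $\lambda$ outside the range of Theorem 3. Multiple treatments, and several items per producer in one session, are also left open.

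## A Appendix

### A.1 Proofs

We write $\mathrm{avg}$ for a uniform average over a finite set. For a fixed assignment, let

$$\mathcal Q(Z)=\frac{\sum_s\sum_r\Delta_s(r)^2}{\sum_s|\mathcal I_s|}.$$

Lemma 1 says that every design has inaccuracy at least $\mathbb E\,\mathcal Q(Z)$, with equality under UniCoRn.

**Proof of Lemma 1.** Sorting by $R^*$ is optimal by the rearrangement inequality, as in [1, Theorem 1]. After sorting, the items of ideal rank $r$ occupy positions $r+\Delta(r-1),\dots,r+\Delta(r)$. This range is empty when $\Delta(r)=\Delta(r-1)-1$. The claim about individual errors follows.

The polynomial $P(h)=h(h+1)(2h+1)/6$ satisfies $P(h)-P(h-1)=h^2$ for every integer $h$. So these items have total squared error

$$P(\Delta(r))-P(\Delta(r-1)-1)=P(\Delta(r))-P(\Delta(r-1))+\Delta(r-1)^2.$$

Sum over $r$. The terms in $P$ telescope to zero, because $\Delta$ vanishes at both ends. ∎

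The next lemma is a form of a result of Bansal and Garg [7]; see [8, Theorem 2.5]. We include a short proof.

**Lemma 2.** *Let $a\ge1$ and let $V\subseteq\mathbb R^a$ be a subspace of dimension at least $a/\eta$. There is a nonzero $U\succeq0$ with range in $V$ and $U\preceq\eta\,\mathrm{diag}(U)$.*

*Proof.* Let $U$ and $W$ range over positive semidefinite matrices of trace 1, with the range of $U$ in $V$. Consider

$$\langle W,\eta\,\mathrm{diag}(U)-U\rangle=\langle\eta\,\mathrm{diag}(W)-W,U\rangle.$$

By the minimax theorem, it suffices to find, for each $W$, a $U$ that makes this nonnegative. By continuity we may assume that $\Gamma=\mathrm{diag}(W)$ is invertible.

The matrix $C=\Gamma^{-1/2}W\Gamma^{-1/2}$ is positive semidefinite with trace $a$. An orthonormal basis of $\Gamma^{1/2}V$ has at least $a/\eta$ vectors, so one of them satisfies $e^\top Ce\le\eta$. Then $v=\Gamma^{-1/2}e$ lies in $V$ and $v^\top Wv\le\eta\,v^\top\Gamma v$. Take $U=vv^\top/\|v\|^2$. ∎

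**Proof of Theorem 1.**

**Step 1 (The walk is well defined).** Suppose $a\ge1$ producers are live, $a_s$ of them in session $s$. If $s$ has blocks, its phase started with $n<2a_s$ live producers, so it has at most $2n/b<4a_s/b$ blocks. Since $\sum_sa_s\le da$, the total number of blocks is less than

$$4da/b\le(1-1/\eta)a.$$

Hence $\dim V\ge a/\eta$, and Lemma 2 provides $U$.

By maximality of $\gamma$, at least one of the at most $2N$ possible moves sends a live coordinate to 0 or 1. The expected number of steps is therefore at most $2N^2$.

**Step 2 (Ramp and design effect).** Let $\xi_t$ be the increment at step $t$, with $\xi_t=0$ after termination. Given the past, it has mean zero and covariance $\gamma^2U/m$. Thus

$$\mathbb E[\xi_t\xi_t^\top\mid\text{past}]\preceq\eta\,\mathrm{diag}\,\mathbb E[\xi_t\xi_t^\top\mid\text{past}].\tag{2}$$

The walk is a bounded martingale, so $\mathbb EZ_i=p$ and $\mathrm{Cov}(Z)=\sum_t\mathbb E\,\xi_t\xi_t^\top$. Summing (2) gives $\mathrm{Cov}(Z)\preceq\eta\sigma^2I$.

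**Step 3 (Prefix variance).** Fix $s,r$ and let $F_k=\sum_{i:R_k(i,s)\le r}(x_i-p)$. At termination, $\Delta_s(r)=F_1-F_0$.

At the start of a phase of $s$, the live producers in the prefix defining $F_k$ consist of whole blocks and a set $J$ of fewer than $b$ others. During the phase, the increment of $F_k$ is $\sum_{i\in J}\xi_{t,i}$. Condition on the history at the start of the phase. The expected sum of all future $\xi_{t,i}^2$ is $x_i(1-x_i)\le1/4$. By (2), the expected sum of squared increments of $F_k$ in this phase is at most $\eta b/4$.

Note that $4d_\lambda\le b\le9d_\lambda$. If $L\ge b$, the session has at most $2+\log_2(L/b)$ phases. Orthogonality of martingale increments gives

$$\mathbb E\,\Delta_s(r)^2\le2\,\mathbb EF_0^2+2\,\mathbb EF_1^2\le\eta b\big(2+\log_2(L/b)\big),\tag{3}$$

which is at most $18d_\lambda\log_2(L/d_\lambda)\le18\Psi$.

If $L<b$, Step 2 and (1) give $\mathbb E\,\Delta_s(r)^2\le\eta\sigma^2L\le L/2$. In this case $L/d_\lambda<9$, so $\Psi\ge L/3$ by concavity of the logarithm, and the bound follows again.

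Finally, on the event $Z_i=k$, Lemma 1 bounds the squared error of item $i$ by $\Delta_s(r-1)^2+\Delta_s(r)^2$ with $r=R_k(i,s)$. This proves the last claim. ∎

Both lower bounds obtain their dependence on $d$ from the following construction.

**Lemma 3.** *Let $B$ be a power of two, and take $B$ sessions of length $\ell$ on disjoint sets of producers. There are $B$ sessions of length $B\ell$ on the same producers for which $\mathcal Q(Z)$ is exactly $B$ times its original value, for every $Z$.*

*Proof.* Let $(h_{tq})$ be a $B\times B$ Hadamard matrix. In new session $t$, give an item of old session $q$ the ranks $B(R_0-1)+q$ and $B(R_1-1)+q$. If $h_{tq}=-1$, exchange these two ranks, which negates the item's contribution to (1). For $1\le r\le\ell$ and $1\le j\le B$,

$$\Delta^{\rm new}_t\big(B(r-1)+j\big)=\sum_qh_{tq}\,\Delta_q\big(r-1+1_{\{q\le j\}}\big).$$

Square and sum over $t$, using orthogonality of the columns, and then sum over $r$ and $j$. Since $\Delta_q(0)=\Delta_q(\ell)=0$, the result is $B^2\sum_q\sum_r\Delta_q(r)^2$. The number of displayed items has grown by a factor $B$. ∎

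**Proof of Theorem 2.** Put

$$M=\lceil16\lambda\rceil+1\le18\lambda,\qquad w_0=1+\Big\lfloor\frac1{2(\lambda-1)}\Big\rfloor.$$

Then $d_\lambda/3\le dw_0\le d_\lambda$. Fix integers $1\le w\le w_0$ and $H\ge1$, to be chosen in Step 4.

**Step 1 (One session).** Arrange $M^H$ *cells* from top to bottom. Each holds $w$ items, which have the same rank under both models. Number the boundaries of the cells $0,\dots,M^H$.

For each level $j=1,\dots,H$, insert a group of $w$ further items at every boundary divisible by $M^{H-j}$. Groups at the same boundary are ordered arbitrarily. This defines $R_0$. Under $R_1$, each group moves to the slots of the next group of its level, and the last group of each level moves to the slots of the first. The session has length

$$wM^H+w\sum_{j=1}^H(M^j+1)\le3wM^H.$$

View the cells as the leaves of an $M$-ary tree of depth $H$. A node $v$ at depth $j\ge1$ covers the cells between two consecutive groups of level $j$. Let $S_v=\sum_i(Z_i-p)$, summed over the upper of these two groups.

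At each level, exactly two groups cross a given cell. The group of the cell's ancestor moves down across it, and the last group moves up across it. By (1), at each of the $w$ positions of cell $y$,

$$\Delta(y)=C-\sum_{j=1}^HS_{v_j(y)}.\tag{4}$$

Here $v_j(y)$ is the ancestor of $y$ at depth $j$, and the random variable $C$ does not depend on $y$.

**Step 2 (A group cannot be balanced).** The covariance matrix of the $w$ assignments in a group has trace $w\sigma^2$ and eigenvalues at most $\lambda\sigma^2$. Its smallest eigenvalue is therefore at least

$$\sigma^2\big(1-(w-1)(\lambda-1)\big)\ge\sigma^2/2.$$

Hence $\mathbb ES_v^2\ge w\sigma^2/2$.

**Step 3 (Other levels cannot compensate).** For any node $v$, let $A_v$ be the average of $\Delta$ over its cells, and let

$$X_v=\sum_{k\ge1}M^{-k}\sum_{u\text{ a descendant }k\text{ levels below }v}S_u.$$

As a linear form in the $Z_i-p$, the variable $X_v$ has squared coefficient norm at most $w\sum_{k\ge1}M^{-k}=w/(M-1)$. The bound on the design effect gives $\mathbb EX_v^2\le w\sigma^2/16$.

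If $v$ has parent $v'$, then (4) gives $A_{v'}-A_v=S_v+X_v-X_{v'}$. By the triangle inequality,

$$\sqrt{\mathbb E(A_{v'}-A_v)^2}\ge\Big(\frac1{\sqrt2}-\frac12\Big)\sigma\sqrt w\ge\frac{\sigma\sqrt w}{5}.$$

For each fixed $Z$, differences of successive tree averages are orthogonal as functions of the cell. Therefore

$$\mathrm{avg}_y\,\Delta(y)^2=A_{\rm root}^2+\sum_{j=1}^H\mathrm{avg}_{v\text{ at depth }j}\,(A_v-A_{v'})^2.$$

The expectation of this is at least $Hw\sigma^2/25$. Cells make up at least a third of the session, so $\mathbb E\,\mathcal Q(Z)\ge Hw\sigma^2/75$.

Now take $B$ disjoint copies of the session, with $B$ a power of two. The argument applies to each copy, since a principal submatrix of $\mathrm{Cov}(Z)$ obeys the same eigenvalue bound. Lemma 3 gives $B$ sessions on at most $3BwM^H$ producers, with

$$\mathbb E\,\mathcal Q(Z)\ge BwH\sigma^2/75.\tag{5}$$

**Step 4 (Parameters).** Let $\ell=L/(3M)$, which is at least 1. Let $B$ be the largest power of two not exceeding $\min(d,\ell)$, and set

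$$w=\min\big(w_0,\lfloor\ell/B\rfloor\big),\qquad H=\Big\lfloor\log_M\frac{L}{3Bw}\Big\rfloor.$$

Since $Bw\le\ell$, we have $H\ge1$. The market has at most $d$ sessions and at most $L$ producers. Also $Bw\le d_\lambda$. There are two cases.

- Suppose $d\ge\ell$ or $w=\lfloor\ell/B\rfloor$. Then $Bw\ge\ell/2\ge L/(108\lambda)$, so $\Psi\le L/\ln2\le160\lambda Bw$.
- Otherwise $Bw\ge dw_0/2\ge d_\lambda/6$. Moreover $1+L/d_\lambda\le1+3M^{H+1}\le M^{3H}$ and $\log_2M\le5\lambda$. Hence $\Psi\le90\lambda BwH$.

In both cases $BwH\ge\Psi/(160\lambda)$, and (5) completes the proof. ∎

**Proof of Theorem 3, part 1.** Run Algorithm 1 with $p=1/2$, $b=8d$ and $\eta=4$, and also require vectors in $V$ to have total sum zero. Then $\sum_ix_i=N/2$ throughout. This is an integer, so the number $a$ of live producers is never 1.

There are fewer than $a/2$ blocks, so $\dim V\ge(a-1)/2\ge a/4$ and Lemma 2 applies. Step 2 of the proof of Theorem 1 and the derivation of (3) are unchanged. For $L\ge8d$, inequality (3) gives the claim. For $L<8d$, use $\mathbb E\,\Delta_s(r)^2\le\eta\sigma^2L=L$. ∎

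**Proof of Theorem 3, part 2.** Let $g_0$ be the identity on $\mathbb Z_n^2$. Let $g_1,\dots,g_4$ send $(x,y)$ to

$$(x+2y,\,y),\quad(x+2y+1,\,y),\quad(x,\,y+2x),\quad(x,\,y+2x+1).$$

For every $n$, the 8-regular graph generated by these four maps and their inverses has all nontrivial eigenvalues at most $5\sqrt2$ (Gabber and Galil; see [14, Theorem 8.2]). Thus every $a:\mathbb Z_n^2\to\mathbb R$ with mean $\bar a$ satisfies

$$\sum_{k=1}^4\mathrm{avg}\,(a-a\circ g_k)^2\ge(8-5\sqrt2)\,\mathrm{avg}\,(a-\bar a)^2.\tag{6}$$

**Step 1 (The market).** Let $B$ be the largest power of two not exceeding $\min(d/15,L/2)$. Put $H=\lfloor\log_9(L/(2B))\rfloor$ and $m=9^H$. Let $n_0$ be any positive multiple of $B$ and $n=n_03^H$. The producers are a left and a right copy of $\mathbb Z_n^2$.

For $0\le j\le H$, a *level $j$ class* is a residue class of $\mathbb Z_n^2$ modulo $n_03^j$. It has $9^{H-j}$ points. Each $g_k$ permutes these classes, acting by the same formula modulo $n_03^j$.

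Label the points of each level 0 class by the strings in $\mathbb Z_3^{2H}$, so that its level $j$ subclasses are determined by the first $2j$ digits. For $t\in\mathbb Z_3$, *order $t$* is the lexicographic order in which the digits are ranked $t,t+1,t+2$, as in [10].

Create a session for each level 0 class $u$, each $k\in\{0,\dots,4\}$ and each $t$. Its ranking $R_1$ lists the left copies of the points of $u$ in order $t$, followed by the right copies of their images under $g_k$ in the corresponding order. Its ranking $R_0$ exchanges the two halves. There are $15n_0^2$ sessions of length $2m$, and each producer appears in 15 of them.

**Step 2 (Three orders).** Fix $Z,u,k$. For $x\in u$, put $f(x)=Z_{\rm left}(x)-Z_{\rm right}(g_kx)$, and let $T=\sum_{x\in u}f(x)$. If $F_t(r)$ is the sum of $f$ over the first $r$ points in order $t$, then for $0\le r\le m$,

$$\Delta_t(r)=F_t(r),\qquad\Delta_t(m+r)=T-F_t(r).$$

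Let $A=m^{-1}\sum_t\sum_{r=0}^{2m}\Delta_t(r)^2$. Squaring $T=\Delta_t(r)+\Delta_t(m+r)$ and averaging over $t$ and $1\le r\le m$ gives $T^2\le2A/3$.

Let $r_t(x)$ be the position of $x$ in order $t$, and define

$$G(x)=\sum_t\big[\Delta_t(r_t(x)-1)-\Delta_t(m+r_t(x))\big].$$

By Cauchy–Schwarz, $\mathrm{avg}\,G^2\le6A$. The term for $t$ is the sum of $f$ before $x$ minus its sum after $x$.

Suppose $y$ first differs from $x$ at digit $\ell$. It precedes $x$ in two orders if $y_\ell=x_\ell-1$, and in one order if $y_\ell=x_\ell+1$. Writing $f[v]$ for the sum of $f$ over strings with prefix $v$, we obtain

$$G(x)=\sum_{\ell=1}^{2H}\big(f[x_1,\dots,x_{\ell-1},x_\ell-1]-f[x_1,\dots,x_{\ell-1},x_\ell+1]\big).$$

For uniform $x$, the summands are martingale differences. This is the martingale of Franks [11].

Let $\mu_\ell$ be the average of $f[v]^2$ over prefixes of length $\ell$, so that $\mu_0=T^2$. For any three numbers, $\frac13\sum_{i<j}(z_i-z_j)^2=\sum_iz_i^2-\frac13(\sum_iz_i)^2$. Hence

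$$\mathrm{avg}\,G^2=\sum_{\ell=1}^{2H}\Big(3\mu_\ell-\frac{\mu_{\ell-1}}3\Big)\ge\frac83\sum_{\ell=0}^{2H}\mu_\ell-3T^2.$$

Combining the three bounds gives

$$\sum_{\ell=0}^{2H}\mu_\ell\le3A.\tag{7}$$

**Step 3 (Every level contributes).** For a level $j$ class $v$, let $a(v)$ and $a'(v)$ count its treated left and right producers. Put

$$e_k=\mathrm{avg}\,(a-a'\circ g_k)^2,\qquad E_j=\sum_{k=0}^4e_k.$$

We have $\mathrm{avg}\,(a-a\circ g_k)^2\le2e_k+2e_0$. Applying (6) modulo $n_03^j$ gives $\mathrm{avg}\,(a-\bar a)^2\le9E_j$. Also $(\bar a-\bar a')^2\le e_0\le E_j$.

The number $\nu=(\bar a+\bar a')/2$ is $9^{H-j}$ times the treated fraction. It is therefore within $m/(2L)\le1/4$ of $9^{H-j}/2$, which is half an odd integer. Since $a$ takes integer values,

$$\frac1{16}\le\mathrm{avg}\,(a-\nu)^2=\mathrm{avg}\,(a-\bar a)^2+\frac{(\bar a-\bar a')^2}{4}\le10E_j.$$

Keep only the even values of $\ell$ in (7), and sum over $u$ and $k$. This gives $\sum_s\sum_r\Delta_s(r)^2\ge\frac13mn_0^2\sum_{j=0}^HE_j$. There are $30mn_0^2$ displayed items, so $\mathcal Q(Z)\ge(H+1)/14400$.

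**Step 4 (Amplification).** For fixed $k,t$, the $n_0^2$ sessions have disjoint sets of producers. Divide them into batches of $B$ and apply Lemma 3 to each batch. The new sessions have length $2mB\le L$, each producer appears in $15B\le d$ of them, and

$$\mathcal Q(Z)\ge B(H+1)/14400.$$

If $d/15\le L/2$, then $B\ge d/30$ and $9^{H+1}\ge\max(9,\,15L/(2d))\ge1+L/d$. Otherwise $B\ge L/4$, while $d\log_2(1+L/d)\le L/\ln2$. Either way the claim follows. The number of producers is $N=2n^2$, which grows without bound with $n_0$. ∎

**Proof of Theorem 3, part 3.** The upper bound is Theorem 1, and for $\lambda\le2$ the lower bound is Theorem 2. For $\lambda>2$, take the market of part 2 with $N\ge2\lambda L^2$.

The treated fraction has variance at most $\lambda/(4N)$. By Chebyshev's inequality, it is within $1/(2L)$ of $1/2$ with probability at least $1/2$. The inaccuracy is then at least $\frac c2d\log_2(1+L/d)$. This is at least $c\Psi/4$, because $d\le d_\lambda\le2d$. ∎

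**Proof of Theorem 4.** For part 1, average $\mathrm{Cov}(Z)$ over all relabellings. The result has diagonal $\sigma^2$ and a common off-diagonal entry $\rho\sigma^2$, where $1+(N-1)\rho\le\lambda$. The coefficients in (1) sum to zero, so the averaged value of $\mathbb E\,\Delta_s(r)^2$ is $1-\rho$ times its value under independence. Since $1-\rho\ge(N-\lambda)/(N-1)$, some relabelling satisfies the claim.

For part 2, let $\Delta'$ be the excess demand under the true rankings. Then $\Delta_s'(r)-\Delta_s(r)=W_1-W_0$, where

$$W_k=\sum_i(Z_i-p)\big(1_{\{R_k'(i,s)\le r\}}-1_{\{R_k(i,s)\le r\}}\big).$$

Algorithm 1 has $\mathrm{Cov}(Z)\preceq\eta\sigma^2I\preceq I/2$. Hence $\sum_r\mathbb EW_k^2\le\frac12\sum_i|R_k'(i,s)-R_k(i,s)|$. Now use $(\Delta')^2\le2\Delta^2+4W_0^2+4W_1^2$, together with Lemma 1 and Theorem 1.

Part 3 follows from Lemma 1 by applying the bound on the design effect to each linear form (1). ∎

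### A.2 Connection with treatment effect estimation

Let $p=1/2$. Suppose producer $i$ has response $y_i(k)\in[-1,1]$ when model $k$ ranks every session. Assume that its observed response $Y_i$ satisfies

$$\big(Y_i-y_i(Z_i)\big)^2\le\frac{\kappa^2}{d}\sum_{s:\,i\in\mathcal I_s}\big(R_{\mathcal D}(i,s)-R^*(i,s)\big)^2.$$

Estimate $\tau=\frac1N\sum_i(y_i(1)-y_i(0))$ by $\hat\tau=\frac2N\sum_i(2Z_i-1)Y_i$. Then

$$\hat\tau-\tau=\frac1N\sum_i(2Z_i-1)\big(y_i(0)+y_i(1)\big)+\frac2N\sum_i(2Z_i-1)\big(Y_i-y_i(Z_i)\big).$$

If the design effect is at most $\lambda$, the first term has second moment at most $4\lambda/N$. By Cauchy–Schwarz and $\sum_s|\mathcal I_s|\le dN$, the second has second moment at most $4\kappa^2\,\mathrm{Inaccuracy}(\mathcal D)$. Therefore

$$\sqrt{\mathbb E(\hat\tau-\tau)^2}\le2\sqrt{\lambda/N}+2\kappa\sqrt{\mathrm{Inaccuracy}(\mathcal D)}.$$

For Algorithm 1, the second term of this bound is $O(\kappa\sqrt\Psi)$. Under independent assignment, it can be of order $\kappa\sqrt L$.
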